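# A Sharp Correlation Threshold for Improving the Test of Sign Congruence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller, Molinari, and Stoye recommend a simple test of whether two parameters share a sign. They prove that it is uniformly most powerful among monotonic tests when the estimators are nonnegatively correlated. We treat negative correlation, assuming jointly normal estimators with known nonsingular covariance, nonrandomized tests, and a level of at most 20%. A valid monotonic test that dominates theirs exists if and only if the correlation lies below an explicit threshold, about $-0.82$ at the 5% level. Below the threshold, we construct one with strictly higher power at every alternative. At the 5% level, its largest gain approaches 12.5 percentage points as the correlation tends to $-1$, and no valid test gains more in that limit. At every negative correlation, no uniformly most powerful monotonic test exists, and the recommended test is dominated once monotonicity is dropped.

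## 1. Introduction

Many empirical claims compare two signs. A treatment may help one group and harm another, or a coefficient may keep its sign across two specifications. Such claims lead to the null hypothesis
$$H_0:\ \mu_1\mu_2\ge 0. \tag{1.1}$$
Miller, Molinari, and Stoye (2025, MMS henceforth) recommend rejecting when the estimates have opposite signs and the smaller absolute $t$-ratio exceeds a calibrated critical value. They call a test monotonic if stronger evidence against the null never reverses a rejection. When the correlation $\rho$ between the estimators is nonnegative, they prove that their test is uniformly most powerful among valid monotonic tests.

For $\rho<0$, their evidence on optimality is numerical. At the 5% level they find essentially the same conclusion for $\rho>-0.8$, and they suggest that other tests might do better under stronger negative correlation. This case arises naturally. To establish that two parameters *do* share a sign, one changes the sign of one of them and tests (1.1). Two highly correlated specifications then give a value of $\rho$ near $-1$.

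We determine exactly how far the test can claim optimality. For levels $\alpha\le0.2$, a valid monotonic test dominates it if and only if $\rho<\rho^*(\alpha)$. The threshold is the correlation at which the least favorable null point reaches the origin. At or above it, any other valid monotonic test loses power somewhere. Below it, a simple modification based on the sum of the two one-sided p-values gains power everywhere.

The recommended test is due to Russek-Cohen and Simon (1993), following Gail and Simon (1985) for independent estimators. Kaplan (2015) introduced the monotonicity condition in this problem, proved optimality at $\rho=0$, and computed nearly similar tests numerically. Dümbgen (1995) studied optimality under a related condition for convex null cones. Kim (2026) develops least favorable and two-step tests for any number of parameters, neither of which dominates the other in general.

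Uniform improvements on likelihood ratio tests of sign hypotheses go back at least to Berger (1989) and Liu and Berger (1995), and MMS give one for $\rho=0$. These constructions enlarge the rejection region and give up monotonicity; Perlman and Wu (1999) criticize them. We show that enlargement is impossible for $\rho<0$, so an improvement must exchange some rejections for others. We know of no earlier optimality theorem or proven uniform improvement for this test under negative correlation.

Section 2 defines the threshold and Section 3 contains the main results. Sections 4 and 5 discuss more general cones and an application. All proofs are in the Appendix.

## 2. The Recommended Test Under Negative Correlation

### 2.1. Setting

We maintain the following assumption.

**Assumption 1.** The estimators $(\hat\mu_1,\hat\mu_2)$ are jointly normal with mean $\mu=(\mu_1,\mu_2)$, known positive variances, and known correlation $\rho\in(-1,1)$.

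We normalize the variances to one and write $(t_1,t_2)$ for the estimators. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $h=\varphi/\bar\Phi$. The level is $\alpha\in(0,1/2)$, with one-sided and two-sided critical values $z=\Phi^{-1}(1-\alpha)$ and $\bar z=\Phi^{-1}(1-\alpha/2)$. A subscript $0$ on $\Pr$ or $E$ means $\mu=(0,0)$.

A *test* is a Borel rejection region $R$, with power function $\beta_R(\mu)=\Pr_\mu(R)$. We identify regions that differ by a null set. A test is *valid* if $\beta_R\le\alpha$ on $H_0$. Define
$$R_c=\{t_1t_2<0,\ \min(|t_1|,|t_2|)>c\}.$$
The *recommended test* is $R^*=R_{c_\alpha}$, where $c_\alpha$ makes the size equal to $\alpha$. MMS show that $c_\alpha=z$ for $\rho\ge0$.

**Definition 2.1.** A test is *monotonic* if its rejection region is closed under increasing $|t_1|$, $|t_2|$, or both, with signs held fixed. A test *dominates* $R^*$ if it is valid, has at least the power of $R^*$ at every alternative, and has more power at some alternative.

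We use one result about this class (MMS, Proposition 3.2): **every valid monotonic test is contained in $R_z$, up to a null set.**

### 2.2. Locating the Least Favorable Point

Let $\Psi(c,r)$ be the probability that two standard normal variables with correlation $r$ both exceed $c$. For $r\in(0,1)$, define $\kappa(r)>0$ and $A(r)$ by
$$\kappa(r)=\frac{r}{\sqrt{1-r^2}}\;h\!\left(\kappa(r)\sqrt{\frac{1-r}{1+r}}\right),\qquad A(r)=2\Psi(\kappa(r),r). \tag{2.1}$$

**Proposition 2.1.** *Equation (2.1) determines $\kappa(r)$ uniquely, and $A$ decreases continuously and strictly from $1/2$ to $0$. Put $\rho^*(\alpha)=-A^{-1}(\alpha)$. For every $\rho\in(-1,0)$:*

*(i) $c_\alpha>z$, and there is a finite $m^*\ge0$ such that, on $H_0$, $\beta_{R^*}=\alpha$ exactly at $(0,\pm m^*)$ and $(\pm m^*,0)$.*

*(ii) The second derivative of $m\mapsto\beta_{R^*}(0,m)$ at zero has the sign of $\rho-\rho^*(\alpha)$. Moreover, $m^*>0$ if and only if $\rho>\rho^*(\alpha)$.*

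Evaluating (2.1) gives
$$\rho^*(0.10)\approx-0.75,\qquad \rho^*(0.05)\approx-0.82,\qquad \rho^*(0.01)\approx-0.89 .$$
No proof relies on these rounded values.

Because the size is attained at a finite point, adding any set of positive measure to $R^*$ destroys validity. Part (i) also shows that the agreement of $c_\alpha$ and $z$ to fifteen decimals in MMS's Table II is never exact for $\rho<0$. This has the following consequence.

**Proposition 2.2.** *If $\rho<0$, no test is uniformly most powerful among valid monotonic tests.*

## 3. When Can the Test Be Improved?

Our main result requires no symmetry of the competing tests.

**Theorem 3.1.** *Let Assumption 1 hold and let $\alpha\le0.2$. A monotonic test that dominates the recommended test exists if and only if $\rho<\rho^*(\alpha)$.*

For intuition, view a monotonic test as comparing the smaller absolute $t$-ratio with a critical value that depends on the gap between the two absolute $t$-ratios. Monotonicity forces this critical value to fall weakly as the gap grows. Relative to $R^*$, a competitor therefore gives up rejections at small gaps and adds them at large gaps.

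Among parameters with the same $|\mu_1-\mu_2|$, large gaps are more likely on the boundary of $H_0$ than in the alternative. If $m^*>0$, an exchange that respects the size constraint at $(0,m^*)$ must then cost power at the corresponding alternatives. If $m^*=0$, there are no such alternatives, and the exchange can pay off everywhere.

### 3.1. Optimality Above the Threshold

**Proposition 3.1.** *Let $\alpha\le0.2$ and $\rho^*(\alpha)<\rho<0$. Fix any alternative with $|\mu_1|+|\mu_2|=m^*$. Among valid monotonic tests, $R^*$ uniquely maximizes average power over the points $\pm(\mu_1,\mu_2)$ and $\pm(\mu_2,\mu_1)$.*

The knife-edge case $\rho=\rho^*(\alpha)$ needs a separate second-order argument, given in Appendix A.5.

### 3.2. A Better Test Below the Threshold

Let $p_j=\bar\Phi(|t_j|)$ be the one-sided p-values.

**Definition 3.1 (Improved test).** Fix $L\ge0$. Reject $H_0$ if $t_1t_2<0$ and at least one of the following holds:

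- $\min(|t_1|,|t_2|)>b$;
- $p_1+p_2<\alpha$ and $|t_1|+|t_2|>2L$.

Choose $b$ so that the rejection probability at $\mu=(0,0)$ equals $\alpha$.

This test is monotonic by inspection. The boundary $p_1+p_2=\alpha$ is borrowed from partial identification: it is the equation that defines the critical value of Imbens and Manski (2004).

**Proposition 3.2.** *Let $\rho<\rho^*(\alpha)$ and $L\ge0$. Then $b$ exists, is unique, and exceeds $c_\alpha$. Furthermore:*

*(i) The improved test rejects with strictly higher probability than $R^*$ at every $\mu\ne(0,0)$.*

*(ii) It is valid if and only if*
$$E_0\big[(t_2-\rho t_1)^2\mid \text{rejection}\big]\le1-\rho^2. \tag{3.1}$$

*(iii) Condition (3.1) holds for all sufficiently large $L$. It also holds whenever $b<|\rho|\bar z$, which is the case for $L=0$ if $\rho$ is close enough to $-1$.*

Thus validity on the whole null reduces to one inequality at the origin. One can start from $L=0$ and raise $L$ until (3.1) holds. By (i), the test also rejects more often than $R^*$ at null points other than the origin, although never with probability above $\alpha$ when (3.1) holds.

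### 3.3. How Much Can Be Gained?

Define the *gain* of a test $R$ as the supremum of $\beta_R-\beta_{R^*}$ over the alternative. Let
$$\Gamma=2\Phi\big((c_\alpha-z)/2\big)-1 .$$

**Proposition 3.3.** *Let $\rho<0$.*

*(i) If $\rho<\rho^*(\alpha)$, the improved test has gain at least $\Gamma$ for every $L$.*

*(ii) Every valid test has gain at most $\Gamma+\arccos(|\rho|)/(2\pi)$.*

*(iii) Every valid monotonic test has gain at most $(c_\alpha-z)\big(\varphi(0)+\varphi(z)\big)\sqrt{2/(1+|\rho|)}$.*

*As $\rho\to-1$, the bounds in (i) and (ii) both tend to $2\Phi((\bar z-z)/2)-1$.*

Table I evaluates these bounds at the critical values reported by MMS.

**Table I. Power gains in percentage points, $\alpha=0.05$**

| $\rho$ | $c_\alpha$ | Achieved by a dominating monotonic test | Upper bound for valid monotonic tests |
|---|---|---|---|
| $-0.80$ | 1.649 | no such test | 0.21 |
| $-0.85$ | 1.692 | 1.88 | 2.46 |
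| $-0.90$ | 1.749 | 4.15 | 5.36 |
| $-0.95$ | 1.818 | 6.89 | 8.79 |
| $\to-1$ | 1.960 | 12.52 | 12.52 |

### 3.4. Dropping Monotonicity

The optimality half of Theorem 3.1 cannot be extended to all tests.

**Proposition 3.4.** *For every $\rho\in(-1,0)$, some valid test has strictly higher power than $R^*$ at every alternative.*

For $\rho\ge\rho^*(\alpha)$, the proof alternately adds and removes small sets along the boundary of $R^*$. The construction shows that a shape restriction is needed and is not intended for use.

## 4. Null Hypotheses Formed by Two Opposite Cones

MMS extend their test to the union of a planar cone and its negative, a hypothesis considered by Brinch, Mogstad, and Wiswall (2017). Suppose the cone has known, linearly independent generators, collected in the columns of $M$, and the estimators have covariance $\Sigma$. After the change of basis, the covariance is $(M'\Sigma^{-1}M)^{-1}$. Hence $\rho=-\cos\vartheta$, where $\vartheta$ is the cone's opening angle in the inner product $\Sigma^{-1}$.

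With monotonicity understood in the new coordinates, Theorem 3.1 says that a dominating monotonic test exists exactly when $\vartheta<\arccos|\rho^*(\alpha)|$. At the 5% level, this angle is about $35^\circ$. For $\Sigma=I$, MMS's example with generators $(2,1)$ and $(1,2)$ has $\rho=-0.8$ and admits no such improvement. The generators $(3,2)$ and $(2,3)$ give $\rho=-12/13$, which does.

## 5. An Empirical Remark

MMS test for positive mediation in Dippel, Gold, Heblich, and Pinto (2021), with estimated correlations of $0.219$ and $0.038$. The null there is that the product is nonpositive. In the form (1.1), the correlations are therefore $-0.219$ and $-0.038$, outside the range of their optimality theorem.

This does not change their p-values at the reported precision. Treating the correlations as known, Theorem 3.1 shows that no monotonic test dominates the calibrated test in that application at conventional levels.

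## 6. Conclusion

For nonrandomized monotonic tests at levels up to 20%, there are three regimes. For $\rho\ge0$, the recommended test is uniformly most powerful, as MMS showed. For $\rho^*(\alpha)\le\rho<0$, it is not uniformly most powerful but cannot be dominated. For $\rho<\rho^*(\alpha)$, an explicit test has higher power at every alternative. These results concern the normal experiment with known covariance; we have not analyzed estimated covariances.

## Appendix A: Proofs

Unless stated otherwise, $\rho=-r$ with $r\in(0,1)$, and $s=\sqrt{1-r^2}$. We use two coordinate systems.

The first is $(X,Y)=(t_1,-t_2)$, which has correlation $r$. The second is $V=(t_1-t_2)/2$ and $D=(t_1+t_2)/2$. These are independent, with means $\nu=(\mu_1-\mu_2)/2$ and $\delta=(\mu_1+\mu_2)/2$ and variances $\tau^2=(1+r)/2$ and $\omega^2=(1-r)/2$. The null is $|\nu|\le|\delta|$, and $R_c=\{|V|>c+|D|\}$.

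Put $v=\nu/\tau^2$ and $u=\delta/\omega^2$. The average power of any test over the four points $(\pm\nu,\pm\delta)$ is
$$\bar\beta_R(\nu,\delta)=e^{-(v\nu+u\delta)/2}\,E_0\big[1_R\cosh(vV)\cosh(uD)\big]. \tag{A.1}$$
Call $R$ *symmetric* if it depends only on $(|V|,|D|)$. In that case (A.1) is its power. We then write $\Pi_R(m)=\bar\beta_R(m/2,m/2)$ for the rejection probability at $(0,\pm m)$ and $(\pm m,0)$.

We begin with two lemmas. The first is essentially MMS's Lemma A.1. The sign-change arguments below are in the tradition of Karlin (1968).

**Lemma A.1.** *Let $R=\{|V|>B(|D|)\}$ with $B\ge0$ nondecreasing. Then $\partial\bar\beta_R/\partial(\delta^2)$ is continuous and nonpositive, and it is negative if $B$ is strictly increasing. In particular, $R$ has size $\sup_m\Pi_R(m)$.*

*Proof.* The density of $|D|$ is proportional to $e^{-d^2/(2\omega^2)}\cosh(ud)$. The derivative of the power in $u^2$ is therefore the covariance of $\Pr(R\mid D)$ with $D\tanh(uD)/(2u)$, read as $D^2/2$ at $u=0$. The first is nonincreasing in $|D|$, strictly so if $B$ is strictly increasing. The second is strictly increasing in $|D|$. ∎

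**Lemma A.2.** *Let $\alpha\le0.2$, let $R\ne R^*$ be valid and monotonic, and put $\Delta=\bar\beta_R-\bar\beta_{R^*}$. For every $\nu$:*

*(i) If $0\le\delta_1<\delta_2$ and $\Delta(\nu,\delta_1)\ge0$, then $\Delta(\nu,\delta_2)>0$.*

*(ii) If $\Delta(\nu,0)=0$, then $\Delta_{\delta\delta}(\nu,0)>0$.*

*Proof.* Write $c=c_\alpha\ge z$. Where $t_1t_2<0$, the two absolute $t$-ratios are $x$ and $x+2d$, with $x=|V|-|D|$ and $d=|D|$. Index the four sign patterns of $(V,D)$ by $j$. By monotonicity and $R\subset R_z$, on pattern $j$ the test rejects when $x>b_j(d)$, up to a null set, for a nonincreasing function $b_j:(0,\infty)\to[z,\infty]$.

Let $f$ be the density of $|V|$. Averaging over $(\pm\nu,\pm\delta)$ makes the sign pattern uniform and independent of $(|V|,|D|)$. Hence $\Delta(\nu,\delta)=E_\delta\, g(|D|)$, where
$$\frac{g(d)}{f(c+d)}=\frac14\sum_j\int_z^\infty\big[1\{x>b_j(d)\}-1\{x>c\}\big]\frac{f(x+d)}{f(c+d)}\,dx. \tag{A.2}$$
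We have $\cosh^2a\ge(1+a^2/2)^2\ge2a^2$ and $z>0.84$. So for $y\ge z$,
$$(\log f)''(y)=-\frac1{\tau^2}+\frac{v^2}{\cosh^2(vy)}\le-1+\frac1{2y^2}<0 .$$
Thus $f(x+d)/f(c+d)$ is strictly increasing in $d$ for $x<c$ and strictly decreasing for $x>c$.

For $x<c$, the bracket in (A.2) is nonnegative and nondecreasing in $d$. For $x>c$, it is nonpositive and its absolute value is nonincreasing in $d$. Every integrand is therefore nondecreasing in $d$, and so is (A.2).

Since $R\ne R^*$, we have $b_j(d')\ne c$ for some $j$ and $d'>0$. Then (A.2) is strictly increasing on $[d',\infty)$ if $b_j(d')<c$, and on $(0,d']$ if $b_j(d')>c$. So $g$ is not almost everywhere zero.

Under the hypothesis of either (i) or (ii), $g$ is positive somewhere. Hence there is a finite $d_0\ge0$ with $g(d)(d-d_0)\ge0$ for all $d>0$. For any strictly increasing integrable $\Lambda$,
$$E_\delta[g(|D|)\Lambda(|D|)]>\Lambda(d_0)\,E_\delta\, g(|D|).$$
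For (i), take $\delta=\delta_1$ and let $\Lambda$ be the likelihood ratio of $|D|$ under $\delta_2$ against $\delta_1$. For (ii), take $\delta=0$ and $\Lambda(d)=(d^2-\omega^2)/\omega^4$. ∎

### A.1. Proof of Proposition 2.1

We use two classical facts. First, $0<h'<1$ and $h''>0$ on $\mathbb R$ (Sampford, 1953). Second, $\partial\Psi/\partial r$ is the bivariate normal density at $(c,c)$ (Plackett, 1954).

*The maximizer.* Fix $c>0$, and put $a=c(1-r)/s$, $k=r/s$, and $\Pi=\Pi_{R_c}$. Then $\Pi(m)=J(m)+J(-m)$, where
$$J(m)=\int_{c-m}^\infty\varphi(y)\bar\Phi\big((c-ry)/s\big)\,dy,\qquad J'(m)=\varphi(c-m)\bar\Phi(a+km).$$
Let $\ell(m)=\log\big(J'(m)/J'(-m)\big)$, so that $\Pi'(m)=J'(-m)(e^{\ell(m)}-1)$. We have $\ell(0)=0$ and
$$\ell'(m)=2c-kh(a+km)-kh(a-km).$$
By strict convexity of $h$, the function $\ell'$ decreases strictly on $[0,\infty)$, and it tends to $-\infty$.

Thus $\Pi$ has a unique maximizer $m^*$ on $[0,\infty)$, beyond which it decreases strictly to $\bar\Phi(c)$. In particular, $\Pi(m^*)>\bar\Phi(c)$. With Lemma A.1, this proves (i). Also, $\Pi''(0)$ has the sign of $c-kh(a)$, and $m^*>0$ exactly when this sign is positive.

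*The threshold.* The function $c\mapsto c-kh(a)$ is negative at zero and has derivative $1-\frac r{1+r}h'(a)>\frac12$. So $\kappa(r)$ is its unique zero, and $\Pi''(0)$ has the sign of $c-\kappa(r)$. It follows that $R_{\kappa(r)}$ has size $A(r)$.

The size of $R_c$ is attained, so it is strictly decreasing in $c$. Hence $c_\alpha-\kappa(r)$ has the sign of $A(r)-\alpha$. Part (ii) follows once we establish the claims about $A$.

At $c=\kappa(r)$, we have $a=\frac r{1+r}h(a)$. By implicit differentiation, $a$ is smooth and increasing in $r$. Also, $0<a\le h(0)$, because $h(a)\le h(0)+a$. Therefore $\kappa/r=h(a)/s$ is increasing, which gives $\kappa'\ge\kappa/r$. Since $\Psi_c=-2\varphi(c)\bar\Phi(a)$ and $\Psi_r=\varphi(c)\varphi(a)/s$,
$$A'(r)=2\varphi(\kappa)\bar\Phi(a)\big(-2\kappa'+\kappa/r\big)<0 .$$
Finally, $\kappa=rh(a)/s$ tends to $0$ as $r\to0$ and to $\infty$ as $r\to1$. So $A$ tends to $1/2$ and $0$, respectively. ∎

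We record one more consequence for $c=c_\alpha$. The zero of $\ell$ at $m^*$ is simple unless $\rho=\rho^*(\alpha)$. In that case it is triple, since $\ell'''(0)=-2k^3h''(a)<0$. Put $N=4$ if $\rho=\rho^*(\alpha)$ and $N=2$ otherwise. Then, for some $\epsilon>0$,
$$\alpha-\Pi_{R^*}(m)\ge\epsilon\min\{1,|m-m^*|^N\}\qquad\text{for all }m\ge0. \tag{A.3}$$

### A.2. Proof of Proposition 2.2

The region $U=\{t_1>z,\ t_2<-z\}$ is monotonic. It is valid because every null point has $\mu_1\le0$ or $\mu_2\ge0$.

Suppose $R$ is uniformly most powerful among valid monotonic tests. Since $R\subset U\cup(-U)$, we have $\Pr_\mu(U\setminus R)\le\Pr_\mu(-U)$ at every alternative. At $\mu=(\nu,-\nu)$ with $\nu>0$, the likelihood ratio against the origin is proportional to $e^{vV}$. Hence
$$e^{vz}\Pr\nolimits_0(U\setminus R)\le e^{-vz}.$$
Letting $\nu\to\infty$ gives $U\subset R$, and likewise $-U\subset R$. Thus $R=R_z$, which is invalid because $c_\alpha>z$. ∎

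### A.3. Proof of Proposition 3.1

Let $R\ne R^*$ be valid and monotonic. Proposition 2.1(i) gives $\Delta(m^*/2,m^*/2)\le0$. By Lemma A.2(i), $\Delta(m^*/2,\delta)<0$ for $0\le\delta<m^*/2$. These are the averages in the statement. ∎

### A.4. Proof of Proposition 3.2

*Step 1: the shape of the test.* Write $c=c_\alpha$. Define $Q(d)$ by
$$\bar\Phi(Q(d)-d)+\bar\Phi(Q(d)+d)=\alpha .$$
Then $Q'(d)=\tanh(dQ(d))$. So $Q$ is increasing, and $Q(d)-d$ decreases strictly from $\bar z$ to $z$.

The second clause of Definition 3.1 gives the region $S_L=\{|V|>\max(Q(|D|),L)\}$. The whole test is
$$R=R_b\cup S_L=\{|V|>B(|D|)\},\qquad B(d)=\min\{b+d,\ \max(Q(d),L)\}.$$
Here $B$ is continuous and nondecreasing, and $B(d)-d$ is nonincreasing.

*Step 2: conditioning.* At $\mu=(0,-m)$, the variable $X$ is standard normal and independent of $W=Y-rX\sim N(m,s^2)$. In $(X,Y)$ coordinates, each of $R_b$, $S_L$, and $R$ has the form $U\cup(-U)$, with $U$ an open upper set in the positive quadrant.

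The line $y=w+rx$ meets $U$ in $\{x>\xi(w)\}$. Because $U$ is an upper set, $\xi$ is nonincreasing and $(1/r)$-Lipschitz. The rejection probability given $W=w$ is
$$q(w)=\bar\Phi(\xi(w))+\bar\Phi(\xi(-w)).$$

For $S_0$, let $(x_1,y_1)$ and $(x_2,y_2)$ be the entry points of the lines indexed by $w$ and $-w$. Both satisfy $\bar\Phi(x_i)+\bar\Phi(y_i)=\alpha$, and $y_1+y_2=r(x_1+x_2)$. Therefore
$$\begin{gathered}\alpha-q(w)=\bar\Phi(y_1)-\bar\Phi(x_2)=\bar\Phi(y_2)-\bar\Phi(x_1),\\ (x_2-y_1)+(x_1-y_2)=(1-r)(x_1+x_2)\ge2z(1-r).\end{gathered} \tag{A.4}$$
So $q<\alpha$ everywhere for $S_0$, and hence for every $S_L$.

*Step 3: calibration and part (i).* Since $\rho<\rho^*(\alpha)$, we have $\Pr_0(R_c)=\alpha$. As $b$ runs from $c$ to $\max(\bar z,L)$, the probability $\Pr_0(R_b\cup S_L)$ decreases continuously and strictly, and afterwards it is constant. It starts above $\alpha$, because $c>z$, and ends at $\Pr_0(S_L)<\alpha$. So $b$ is uniquely determined and lies in $(c,\max(\bar z,L))$.

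The function $B(d)-d$ falls from $b>c$ to $z<c$. Choose $d_0$ with $B(d_0)=c+d_0$. By Step 1,

- on $R^*\setminus R$, we have $|D|<d_0$ and $|V|\le c+d_0$;
- on $R\setminus R^*$, we have $|D|>d_0$ and $|V|>c+d_0$.

These two sets have the same positive probability at the origin. For $(v,u)\ne(0,0)$, the function $\cosh(vV)\cosh(uD)$ is strictly larger on the second set than on the first. Part (i) follows from (A.1).

*Step 4: the sign of $q-\alpha$.* From now on, $\xi$ and $q$ refer to $R$. Let $d_1>0$ solve $b+d_1=\max(Q(d_1),L)$, and put
$$w_0=(1-r)b,\qquad w_-=w_0-2rd_1,\qquad w_+=w_0+2d_1 .$$
The lines indexed by $w_-$, $w_0$, and $w_+$ pass through $(b+2d_1,b)$, $(b,b)$, and $(b,b+2d_1)$. A boundary point of $R_b$ lies in $S_L$ exactly when $|D|>d_1$. Thus $\xi(w)=\max\{b,(b-w)/r\}$ on $[w_-,w_+]$, and elsewhere $\xi$ is the entry function of $S_L$.

Take $w\ge0$. There are three cases.

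- If $w\notin[w_-,w_+]$, then also $-w\notin[w_-,w_+]$, since $w_-+w_+>0$. Step 2 gives $q(w)<\alpha$.
- On $[\max(0,w_-),w_0]$, we have $\xi'(w)=-1/r$ and $\xi(-w)\ge\xi(w)>0$. Hence $q'(w)\ge[\varphi(\xi(w))-\varphi(\xi(-w))]/r\ge0$ almost everywhere.
- On $[w_0,w_+]$, we have $\xi(w)=b$, so $q$ is nonincreasing.

Consequently, $\{w\ge0:q(w)>\alpha\}$ is a bounded interval. Its endpoints satisfy $w_1<w_2$, since $E_0q(W)=\alpha$.

*Step 5: part (ii).* Fix $m\ne0$. The function $\cosh(mw/s^2)$ is increasing and convex in $w^2$. Let $\lambda_0+\lambda_1w^2$ agree with it at $w_1$ and $w_2$, so that $\lambda_1>0$. By Step 4,
$$(q(w)-\alpha)\big(\cosh(mw/s^2)-\lambda_0-\lambda_1w^2\big)\le0\qquad\text{for all }w.$$
Taking expectations,
$$e^{m^2/(2s^2)}\big(\Pi_R(m)-\alpha\big)=E_0\big[(q(W)-\alpha)\cosh(mW/s^2)\big]\le\lambda_1E_0\big[(q(W)-\alpha)W^2\big].$$
Moreover,
$$E_0\big[(q(W)-\alpha)W^2\big]=\alpha\big(E_0[W^2\mid R]-s^2\big)=s^4\,\Pi_R''(0). \tag{A.5}$$
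Since $W=-(t_2-\rho t_1)$, condition (3.1) says that (A.5) is nonpositive. It therefore implies validity, by Lemma A.1. If it fails, then $\Pi_R(m)>\alpha$ for small $m\ne0$.

*Step 6: part (iii).* As $L\to\infty$, we have $\Pr_0(R\,\triangle\,R^*)\le2\Pr_0(S_L)\to0$. So $\Pi_R''(0)\to\Pi_{R^*}''(0)$, which is negative by Proposition 2.1. This proves the first claim.

If $b<r\bar z$, then $q(0)\ge2\bar\Phi(b/r)>\alpha$, so $w_1=0$. Then (A.5) equals $E_0[(q(W)-\alpha)(W^2-w_2^2)]\le0$.

Finally, let $L=0$ and suppose that $b\ge r\bar z$ along a sequence $r\to1$. Since $Q'(0)=0$, both $d_1$ and $w_+$ are $O(1-r)$. We split the range of $W$ in three.

- For $|w|\le w_+$, we have $q\le2\bar\Phi(b)\le\alpha+O(1-r)$. This range has probability tending to zero at the origin, because $w_+/s\to0$.
- For $w_+<|w|\le1$, the entry points in (A.4) stay bounded, because $\min(x_i,y_i)\le\bar z$. So $q\le\alpha-\epsilon(1-r)$ for a fixed $\epsilon>0$. This range has probability tending to one.
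- For $|w|>1$, we have $q<\alpha$.

Eventually $E_0q(W)<\alpha$, contradicting the choice of $b$. ∎

### A.5. Proof of Theorem 3.1

For $\rho<\rho^*(\alpha)$, apply Proposition 3.2. For $\rho^*(\alpha)<\rho<0$, apply Proposition 3.1. For $\rho\ge0$, every valid monotonic test lies in $R_z=R^*$.

Let $\rho=\rho^*(\alpha)$, and suppose that a monotonic $R$ dominates $R^*$. The function $\Delta$ is smooth and even in each argument. Domination gives $\Delta(\nu,0)\ge0$ for all $\nu$. Validity gives $\Delta(0,0)\le0$, because $\beta_{R^*}(0,0)=\alpha$. Hence $\Delta(0,0)=0$ and $\Delta_{\nu\nu}(0,0)\ge0$.

Lemma A.2(ii) gives $\Delta_{\delta\delta}(0,0)>0$. Since $\Pi_{R^*}''(0)=0$,
$$\bar\beta_R(y,y)=\alpha+\tfrac12\big(\Delta_{\nu\nu}(0,0)+\Delta_{\delta\delta}(0,0)\big)y^2+o(y^2)>\alpha$$
for small $y\ne0$. The left side is an average over null points, so $R$ is not valid. ∎

### A.6. Proof of Proposition 3.3

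(i) Fix $\mu_1>0$ and let $\mu_2\to-\infty$. The powers of the improved and recommended tests tend to $\Phi(\mu_1-z)$ and $\Phi(\mu_1-c_\alpha)$. Their difference is largest at $\mu_1=(z+c_\alpha)/2$, where it equals $\Gamma$.

(ii) By the symmetries of the problem, take $0<\mu_1\le-\mu_2$. The null point $(0,\mu_2-\rho\mu_1)$ is at Mahalanobis distance $\mu_1$ from $\mu$. By the Neyman–Pearson lemma, a valid test has power at most $\Phi(\mu_1-z)$. On the other hand, $\beta_{R^*}(\mu)\ge\Psi(c_\alpha-\mu_1,r)$. For every real $x$, Plackett's identity gives
$$0\le\bar\Phi(x)-\Psi(x,r)=\int_r^1\frac{e^{-x^2/(1+y)}}{2\pi\sqrt{1-y^2}}\,dy\le\frac{\arccos r}{2\pi}.$$
This proves (ii). It also shows that $c_\alpha\to\bar z$ as $r\to1$, because $2\Psi(c_\alpha,r)=\alpha$ below the threshold.

(iii) The power difference is at most $\Pr_\mu(z+|D|<|V|\le c_\alpha+|D|)$. Condition on $D$, and note that the density of $|V|$ on $[z,\infty)$ is at most $(\varphi(0)+\varphi(z))/\tau$. ∎

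### A.7. Proof of Proposition 3.4

By Proposition 3.2, we may assume $\rho^*(\alpha)\le\rho<0$. Write $c=c_\alpha$ and $\theta=(v,u)\in[0,\infty)^2$. Let $\mathcal C=\{\omega^2u\le\tau^2v\}$ be the closure of the alternative. Let $\theta^*=(v^*,u^*)$ correspond to $\nu=\delta=m^*/2$, and take $N$ from (A.3).

Define $K_{y,d}(\theta)=\cosh(vy)\cosh(ud)$. If $y'\ge y+\frac12$ and $d'\ge d+\frac12$, with $y,d\ge0$, then
$$K_{y',d'}\ge K_{y,d}\cosh(v/2)\cosh(u/2). \tag{A.6}$$

*Step 1: an ideal perturbation.* We find nonzero weights $\gamma_1,\dots,\gamma_n$, with $\gamma_n>0$, such that $F=\sum_j\gamma_jK_{c+j,j}$ has two properties:

- $F>0$ on $\mathcal C\setminus\{\theta^*\}$;
- the Taylor expansion of $F$ at $\theta^*$ begins with a positive definite form of degree $N$.

With $G(y)=\sum_j\gamma_je^{jy}$, we have
$$4F=e^{cv}\big[G(v+u)+G(v-u)\big]+e^{-cv}\big[G(-v+u)+G(-v-u)\big]. \tag{A.7}$$
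If $m^*=0$, the choice $G(y)=e^y(e^y-1)^4$ works.

If $m^*>0$, put $y_\pm=u^*\pm v^*$, so that $0<y_-<y_+$. Call the four numbers $\pm y_+,\pm y_-$ the nodes, and let
$$G_0(y)=e^y\prod_{\text{nodes }y'}(e^y-e^{y'})^2 .$$
Its nine coefficients are nonzero, and the last is positive. The corresponding $F_0$ is nonnegative and has a zero with positive definite Hessian at $\theta^*$. Its only other zeros in $\mathcal C$ are $(u^*,v^*)$, $(y_+,0)$, and $(y_-,0)$.

By Hermite interpolation, choose $G_1$ in the span of $e^y,\dots,e^{8y}$ with $G_1(y_\pm)=1$, $G_1(-y_\pm)=-1$, and $G_1'=0$ at all nodes. By (A.7), the corresponding $F_1$ vanishes with its gradient at $\theta^*$. At the three other zeros, it equals $\sinh(cv)>0$.

Then $F=F_0+\eta F_1$ works for small $\eta>0$. On compact sets this follows from the preceding facts. Outside a fixed compact set, the term $j=9$ dominates by (A.6).

*Step 2: turning it into a test.* For a smooth function that is even in each argument, let $\mathcal T$ list its value and gradient at $\theta^*$ if $N=2$. If $N=4$, let $\mathcal T$ list its value and two pure second derivatives at the origin. In both cases, $\mathcal TF=0$ means that all Taylor terms of degree below $N$ vanish.

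The vectors $\mathcal TK_{c+j,j}$ span $\mathbb R^3$. For $N=4$, they are $(1,(c+j)^2,j^2)$. For $N=2$, use Hermite interpolation to vary $G(y_+)$, $G'(y_+)$, and $G'(-y_-)$ separately in (A.7).

For $\varepsilon<1/4$, choose sets $I_j$ of values of $(|V|,|D|)$, of positive probability and within distance $\varepsilon$ of the boundary point $(c+j,j)$. Take $I_j$ outside $R^*$ if $\gamma_j>0$ and inside $R^*$ if $\gamma_j<0$. By the spanning property, for small $\varepsilon$ there are weights $\tilde\gamma_j$, tending to $\gamma_j$ as $\varepsilon\to0$, with
$$\sum_j\tilde\gamma_j\,\mathcal T E_0[K_{|V|,|D|}\mid I_j]=0 .$$

Lyapunov's theorem states that the range of a finite atomless $\mathbb R^4$-valued measure is convex. So for every small $\lambda>0$, there are subsets $I_j'\subset I_j$ with $\Pr_0(I_j')=\lambda|\tilde\gamma_j|$ and the same conditional mean of $\mathcal TK_{|V|,|D|}$ as $I_j$. Let $R$ reverse the decision of $R^*$ on $\bigcup_jI_j'$. This test is symmetric, and (A.1) gives
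$$\beta_R-\beta_{R^*}=\lambda e^{-(v\nu+u\delta)/2}\tilde F,\qquad \tilde F=\sum_j\tilde\gamma_jE_0[K_{|V|,|D|}\mid I_j'],\qquad\mathcal T\tilde F=0. \tag{A.8}$$

As $\varepsilon\to0$, the function $\tilde F$ and its derivatives converge to those of $F$ on compact sets, uniformly over the choice of the $I_j'$. By (A.6), the term $j=n$ dominates outside a fixed compact set. We can therefore fix $\varepsilon$ so that $\tilde F>0$ on $\mathcal C\setminus\{\theta^*\}$ for all small $\lambda$. Thus $R$ has strictly higher power than $R^*$ at every alternative.

*Step 3: validity.* By (A.8), there is a constant $C$, independent of $\lambda$, with
$$|\beta_R-\beta_{R^*}|\le\lambda C\min\{1,\|\theta-\theta^*\|^N\}.$$
At a null point with $0\le\nu\le\delta$, write
$$\alpha-\beta_{R^*}=\big[\alpha-\Pi_{R^*}(2\nu)\big]+\big[\bar\beta_{R^*}(\nu,\nu)-\bar\beta_{R^*}(\nu,\delta)\big].$$
The first bracket is bounded below by (A.3). By Lemma A.1, the second is nonnegative, and for $\nu$ in a bounded set it is at least a positive multiple of $\min\{1,(\delta-\nu)^2\}$. Hence $\alpha-\beta_{R^*}\ge\epsilon'\min\{1,\|\theta-\theta^*\|^N\}$ on the null, for some $\epsilon'>0$. Any sufficiently small $\lambda\le\epsilon'/C$ makes $R$ valid. ∎
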